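\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ou}{\overline{u}}
\newcommand{\zu}{z^{\mathrm{u}}}
\newcommand{\zs}{z^{\mathrm{s}}}

\title{Oversampled Finite Control Set MPC for Unstable Hyperbolic Limit Cycles: Practical Stability and Entropy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite control set model predictive control (FCS-MPC) of switched affine systems towards a prescribed limit cycle. The known limit cycle stability guarantees need a Schur monodromy matrix. We treat unstable cycles that lie in the interior of a compact constraint set, have no Floquet multiplier on the unit circle, and satisfy a first-order controllability condition. The model is exact, and the controller samples $M$ times faster than the grid on which the cycle was designed, with $M$ large. We construct periodic terminal ingredients under which FCS-MPC is recursively feasible, starting from a set that contains a ball independent of $M$, and drives the tracking error exponentially to $O(1/M)$. In the long run, the input differs from the designed one in at most $(1+o(1))H/\log M$ samples per period, where $H$ is the sum of the logarithms of the moduli of the unstable multipliers. For almost every initial state, no admissible input improves the constant $H$, provided that the state matrix is independent of the input or all multipliers are unstable. For the other plants, the same holds among inputs that eventually alter at most a fixed small fraction of each period. A converter with a linearized constant power load illustrates the results.
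\end{abstract}

\section{Introduction}

A switched power converter can apply only finitely many inputs, so its steady state is usually an oscillation. Switching losses and harmonic distortion depend on the switching pattern that sustains this oscillation. A useful guarantee should therefore describe the input as well as the state.

Practical stability results for finite control set model predictive control (FCS-MPC) bound the state only. They have been obtained by treating quantization as a disturbance \cite{aguilera}, and by rounding a relaxed input on a finer time grid \cite{makarow}. A second line of work fixes a periodic switching pattern and stabilizes the limit cycle that it generates, using min-switching laws \cite{egidio,serieye} or FCS-MPC \cite{xu22,xulazar}. The closest result to ours is due to Xu and Lazar \cite[Theorem~9]{xulazar}. They prove recursive feasibility and asymptotic stability under state constraints by means of periodic terminal sets and costs.

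These limit cycle results require the pattern to be stabilizing in open loop: its monodromy matrix must be Schur. This excludes every cycle of an unstable linear plant. It also excludes the buck-boost pattern of \cite{xulazar} once the load is replaced by a linearized constant power load (Section~\ref{sec:ex}). The recent theory of economic MPC for periodic orbits \cite{mair} does not close this gap. For an unstable hyperbolic cycle and the usual tracking cost, its terminal cost inequality can hold only on a null set of states, by Theorem~\ref{thm:lower}(i) below.

In this paper we extend the guarantees of \cite{xulazar} to unstable hyperbolic cycles that lie in the interior of the constraints and satisfy a controllability condition (Assumptions~\ref{as:hyp} and~\ref{as:ctrl}). The cycle, the control set and the quadratic stage cost are kept. We change the terminal ingredients, and we run the controller $M$ times faster than the design grid, with $M$ sufficiently large. A high ratio of sampling to switching frequency is already recommended for FCS-MPC \cite{karamanakos}. Call a sample a \emph{deviation} if the applied input differs from the designed one, and let $H$ be the sum of $\log|\mu|$ over the unstable Floquet multipliers $\mu$. Under these assumptions, and for the nominal model, our contributions are:
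\begin{itemize}
\item[\textit{(i)}] Terminal ingredients that give recursive feasibility, exponential decay of the error to $O(1/M)$, and on average at most $(1+o(1))H/\log M$ deviations per period (Theorem~\ref{thm:main}). Thus the fraction of periods in which the designed pattern is reproduced exactly tends to one as $M\to\infty$.
\item[\textit{(ii)}] A matching lower bound for almost every initial state (Theorem~\ref{thm:lower}). It covers all admissible inputs if the state matrix is independent of the input or all multipliers are unstable. Otherwise it covers inputs that eventually alter at most a fixed small fraction of each period, and an example shows that some restriction is needed.
\end{itemize}
Unlike in the Schur case, the error is not shown to tend to zero. If every deviation changes the vector field on the cycle by an amount bounded away from zero, then a residual error of order $1/M$ is unavoidable for every controller and almost every initial state.

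The main step is to hold all unstable modes with \emph{one} deviation every $\tau\approx(\log M)/H$ periods. The times of the next few deviations are planned as real numbers. The first is rounded to the sampling grid, and the later ones are replanned to absorb the rounding error. We show that replanning amplifies this error by at most $e^{H\tau}$, up to a power of $\tau$, although the state depends nonlinearly on the times.

\begin{rem}
The quantity $H$ is the entropy in the data-rate theorem \cite{nair}. Our lower bound adapts the volume argument of that theory, and the obstruction to exact convergence under quantization goes back to Delchamps \cite{delchamps}. That rare symbols carry information through their timing is known from \cite{pearson,khojasteh}. In those works a decoder turns the information into a real-valued input. Here there is no decoder: each deviation acts directly on the plant and excites all unstable modes. To our knowledge, attainability of the entropy bound in this setting is new.
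\end{rem}

\begin{rem}
A terminal inequality with a constant slack is standard in economic MPC \cite{amrit}, and terminal ingredients that decrease over several steps appear in \cite{spinu}. Our box of planned times is a nonlinear relative of the invariant hypercubes used for quantized linear systems in controller form \cite{picasso}.
\end{rem}

Section~\ref{sec:pre} gives the setting. Section~\ref{sec:mpc} contains the controller and the two theorems, and Section~\ref{sec:term} constructs the terminal ingredients. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\paragraph*{Notation and basic definitions}
We write $\I$ for the integers, $\I_+$ for the non-negative integers, and $\I_{[i,j]}:=\I\cap[i,j]$. The norm $\|\cdot\|$ is Euclidean, $\|z\|_Q^2:=z^\top Qz$, and $\cB_\rho:=\{z:\|z\|\le\rho\}$. Logarithms are natural, and null sets refer to Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the continuous-time model, the cycle, the constraints, the weights and the number $N_0$ introduced below. They never depend on $M$, the horizon or the state. The same convention applies to $O(\cdot)$.

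\section{Preliminaries}\label{sec:pre}

We start from the converter model of \cite{xulazar},
\begin{equation}\label{eq:ct}
\dot x=f(x,u):=A_c(u)x+b_c(u),\qquad x\in\R^{n_x},\quad u\in\U,
\end{equation}
where $\U\subset\R^{n_u}$ has $N_s<\infty$ elements. The state constraint set $\X$ is compact. Given a design sampling time $T_s$ and an integer $M\ge1$, the controller uses the step $h:=T_s/M$. Zero-order hold gives
\begin{equation}\label{eq:dt}
x(k+1)=A(u(k))x(k)+b(u(k)),
\end{equation}
with invertible matrices $A(u)=e^{hA_c(u)}$. An input sequence is \emph{admissible} from a given state if all states of the resulting trajectory of \eqref{eq:dt} lie in $\X$.

\subsection{Limit cycles and deviations}

Fix a pattern of $p$ inputs and let $T:=pT_s$. The pattern defines a $T$-periodic input $\ou_c$ that is constant on each \emph{design interval} $[jT_s,(j+1)T_s)$. Let $\Phi(t,s)$ be the transition matrix of $\dot z=A_c(\ou_c(t))z$. The monodromy matrix is $\cA:=\Phi(T,0)$, and its eigenvalues are the \emph{multipliers}. If $1$ is not a multiplier, then $\ou_c$ generates a unique $T$-periodic solution $\ox_c$ of \eqref{eq:ct}. The samples $\ox(k):=\ox_c(kh)$ and $\ou(k):=\ou_c(kh)$ form a limit cycle of \eqref{eq:dt} with period $P:=pM$. Neither $\ox_c$ nor $\cA$ depends on $M$. The tracking error is $z(k):=x(k)-\ox(k)$.

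\begin{assum}\label{as:hyp}
No multiplier lies on the unit circle, and $d\ge1$ multipliers, counted with multiplicity, lie outside it. Moreover, $\ox_c(t)\in\operatorname{int}(\X)$ for all $t$.
\end{assum}

After a linear change of coordinates, which affects only the constants, we have $z=(\zu,\zs)$ with $\zu\in\R^d$ and
\begin{equation}\label{eq:split}
\cA=\operatorname{diag}(\Lambda,\Lambda_{\mathrm s}),\qquad
\|\Lambda^{-1}\|\le\lambda_0,\qquad \|\Lambda_{\mathrm s}\|\le\lambda_0,
\end{equation}
for some $\lambda_0\in(0,1)$. The stable block is absent if $d=n_x$. Let $\Pi z:=\zu$ and
\[
H:=\log|\det\Lambda|>0 .
\]

A deviation is a sample $k$ with $u(k)\ne\ou(k)$. A \emph{run} is a block of consecutive deviations with the same input value. We use the stage cost
\[
l(z,u-\ou):=\|z\|_Q^2+\|u-\ou\|_R^2,\qquad Q\succ0,\quad R\succ0 .
\]
The lowest price of a deviation is
\[
r:=\min\{\|u-\ou_c(t)\|_R^2:\ t\in[0,T),\ u\in\U,\ u\ne\ou_c(t)\}>0 .
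\]
For $t\in[0,T)$ and $u\in\U$, define
\[
e(t,u):=f(\ox_c(t),u)-f(\ox_c(t),\ou_c(t)),\qquad g(t,u):=\Pi\,\Phi(T,t)\,e(t,u).
\]
To first order, $hg(t,u)$ is the effect that a deviation at time $t$ has on $\zu$ at the end of the period. On each design interval, $e$ and $g$ are smooth in $t$ with bounded derivatives. We call $t$ \emph{regular} if it is not a multiple of $T_s$.

\begin{assum}\label{as:ctrl}
(a) There are a regular $t_*\in(0,T)$ and $u_*\in\U$ with $\|u_*-\ou_c(t_*)\|_R^2=r$ such that $(\Lambda,v)$ is controllable, where $v:=\partial_tg(t_*,u_*)$.

(b) For each real left eigenvector $\xi$ of $\Lambda$ with a positive eigenvalue, $\xi g(t,u)$ takes both signs as $t$ ranges over the regular times and $u$ over $\U$.
\end{assum}

Part (b) is the eigenvector condition for controllability with non-negative inputs \cite{evans}. To check part (a), one can use
\begin{equation}\label{eq:v}
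v=\Pi\,\Phi(T,t_*)\big(A_c(u_*)f(\ox_c,\ou_c)-A_c(\ou_c)f(\ox_c,u_*)\big),
\end{equation}
where $\ox_c$ and $\ou_c$ are evaluated at $t_*$.

\begin{lem}\label{lem:period}
Consider an input on $\I_{[0,P-1]}$ whose set of deviations $D$ has $m$ elements, and let $\cA':=A(u(P-1))\cdots A(u(0))$. Then
\begin{subequations}
\begin{align}
&\|z(k)\|\le C(\|z(0)\|+mh),\qquad k\in\I_{[0,P]},\label{eq:pa}\\
&\|z(P)-\cA z(0)\|\le Cmh\,(1+\|z(0)\|),\label{eq:pb}\\
&\Big\|\zu(P)-\Lambda\zu(0)-h\sum_{k\in D}g(kh,u(k))\Big\|\le Cmh\,(\|z(0)\|+mh),\label{eq:pc}\\
&\|\cA'-\cA\|\le Cmh,\qquad |\det\cA'|\ge e^{-Cmh}|\det\cA|.\label{eq:pd}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
The continuous-time error $z_c$ satisfies
\begin{equation}\label{eq:err}
\dot z_c=A_c(u)z_c+e(t,u).
\end{equation}
The bounded term $e(t,u)$ vanishes outside a set of length $mh\le T$. Gronwall's inequality gives \eqref{eq:pa}, also between samples. By variation of constants,
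\[
z_c(T)=\cA z_c(0)+\int_0^T\Phi(T,t)\Big[\big(A_c(u)-A_c(\ou_c)\big)z_c+e(t,u)\Big]dt .
\]
The first term in the bracket contributes at most $Cmh(\|z(0)\|+mh)$ and the second at most $Cmh$. This proves \eqref{eq:pb}. Each sampling interval lies in one design interval, so the integral of $g$ over it is $hg(kh,u(k))+O(h^2)$. This proves \eqref{eq:pc}. The same computation without $e$ gives the first part of \eqref{eq:pd}, and Liouville's formula gives the second.
\end{proof}

\section{Limit cycle FCS-MPC}\label{sec:mpc}

Fix $N_0\ge1$ and take any horizon $N$ with $1\le N\le N_0M$, so that the prediction time is at most $N_0T_s$. At time $k$, with $x_{0|k}=x(k)$, the controller solves the problem of \cite{xulazar}:
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{u_{0|k},\dots,u_{N-1|k}\in\U}\ &\sum_{i=0}^{N-1}l\big(x_{i|k}-\ox(k+i),\,u_{i|k}-\ou(k+i)\big)+F_{k+N}\big(x_{N|k}-\ox(k+N)\big)\\
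\text{s.t. }\ &x_{i+1|k}=A(u_{i|k})x_{i|k}+b(u_{i|k}),\quad x_{i|k}\in\X,\qquad i\in\I_{[0,N-1]},\\
&x_{N|k}\in\cX_{k+N}.
\end{align}
\end{subequations}
The terminal sets $\cX_k$ and terminal costs $F_k$ are $P$-periodic in $k$. The first input of any minimizer is applied. Let $\X_f(N)$ be the set of states for which \eqref{eq:mpc} is feasible at $k=0$.

\subsection{Terminal ingredients design}

In \cite{xulazar}, the terminal law is $\ou(k)$, and the terminal cost decreases by at least the stage cost on a neighbourhood of the cycle. Summing this inequality gives $\cA^nz\to0$ for all small $z$, so $\cA$ must be Schur.

We allow state-dependent terminal laws $\kappa_k:\cX_k\to\U$ and a slack $\Gamma$ per period. For $x\in\cX_k$, let $x^+$ be the successor under $\kappa_k(x)$, and let $z,z^+$ be the corresponding errors. We require, for all $k$ and $x\in\cX_k$,
\begin{subequations}\label{eq:T}
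\begin{align}
&\cX_k\subseteq\X,\qquad x^+\in\cX_{k+1},\qquad 0\le F_k(z)\le C/h,\label{eq:T1}\\
&F_{k+1}(z^+)-F_k(z)\le-l\big(z,\kappa_k(x)-\ou(k)\big)+\Gamma/P,\label{eq:T2}
\end{align}
and, for a radius $\rho>0$ independent of $M$,
\begin{equation}\label{eq:T3}
\ox(0)+\cB_\rho\subseteq\cX_0,\qquad F_0(z)\le C(1+\|z\|/h)\quad\text{for all }z\in\cB_\rho .
\end{equation}
\end{subequations}
The difficulty is to make $\Gamma$ as small as possible. The next result is proved in Section~\ref{sec:term}.

\begin{prop}\label{prop:term}
Let Assumptions~\ref{as:hyp} and~\ref{as:ctrl} hold. There are $\rho,C>0$ such that, for all sufficiently large $M$, the ingredients \eqref{eq:def} satisfy \eqref{eq:T} with
\begin{equation}\label{eq:Gamma}
0<\Gamma\le\frac{rH}{\log M-C\log\log M}.
\end{equation}
\end{prop}

\subsection{Recursive feasibility and limit cycle stability}

For a trajectory of \eqref{eq:dt}, let $m_n$ be the number of deviations in period $n$, that is, in $\I_{[nP,(n+1)P-1]}$. Let $E_n$ be the sum of the stage costs in that period. Then $rm_n\le E_n$.

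\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:hyp} and~\ref{as:ctrl} hold and fix $N_0\ge1$. There are $M_0,\rho,C>0$ and $\lambda\in(0,1)$ such that, for all $M\ge M_0$ and $1\le N\le N_0M$, the controller \eqref{eq:mpc} with the ingredients of Proposition~\ref{prop:term} has the following properties.
\begin{enumerate}
\item[\textit{(i)}] The set $\X_f(N)$ contains $\ox(0)+\cB_\rho$ and every state that can be steered admissibly into this ball at a time $nP\le N$. For $x(0)\in\X_f(N)$, problem \eqref{eq:mpc} is feasible at all $k\in\I_+$.
\item[\textit{(ii)}] For every $x(0)\in\X_f(N)$,
\[
\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}m_i\ \le\ \frac1r\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}E_i\ \le\ \frac{H}{\log M-C\log\log M}.
\]
\item[\textit{(iii)}] For every $x(0)\in\X_f(N)$ and all $k,n\in\I_+$,
\[
\|z(k)\|\le C\lambda^{k/P}\|z(0)\|+\frac CM,\qquad m_n\le C\big(1+\lambda^nM\|z(0)\|\big).
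\]
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} By \eqref{eq:T1} and \eqref{eq:T3}, an admissible sequence that reaches the ball at time $nP\le N$ can be completed to a feasible one with the terminal laws. If \eqref{eq:mpc} is feasible at time $k$, shift a minimizer and append $\kappa_{k+N}(x_{N|k})$. By \eqref{eq:T1}, the new sequence is feasible at time $k+1$.

\textit{(ii)} By \eqref{eq:T2}, the shifted sequence shows that the optimal value changes by at most $-l(z(k),u(k)-\ou(k))+\Gamma/P$ in one step. Let $V_n\ge0$ be the optimal value at time $nP$. Then
\begin{equation}\label{eq:desc}
V_{n+1}\le V_n-E_n+\Gamma .
\end{equation}
Hence $\sum_{i<n}E_i\le V_0+n\Gamma$, and \eqref{eq:Gamma} gives the claim.

\textit{(iii)} Put $Z_n:=\|z(nP)\|/h$. We first show that
\begin{equation}\label{eq:Vup}
V_n\le C(1+Z_n).
\end{equation}
If $\|z(nP)\|\le\rho$, apply the terminal laws for $N$ steps. Summing \eqref{eq:T2} gives $V_n\le F_0(z(nP))+N\Gamma/P$, and \eqref{eq:T3} applies. If $\|z(nP)\|>\rho$, then compactness of $\X$ and \eqref{eq:T1} give $V_n\le CN+C/h\le CZ_n$.

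Next, \eqref{eq:pb} gives $z((n+1)P)=\cA z(nP)+w_n$ with $\|w_n\|\le Chm_n\le ChE_n$. The trajectory is bounded, so
\[
\zu(nP)=-\sum_{i\ge n}\Lambda^{n-1-i}w_i^{\mathrm u},\qquad
\zs(nP)=\Lambda_{\mathrm s}^n\zs(0)+\sum_{i<n}\Lambda_{\mathrm s}^{n-1-i}w_i^{\mathrm s}.
\]
By \eqref{eq:split},
\begin{equation}\label{eq:green}
Z_n\le\lambda_0^nZ_0+C\sum_{i\ge0}\lambda_0^{|n-i|}E_i .
\end{equation}

Fix $\lambda_1\in(\lambda_0,1)$. For a bounded sequence $a$, let $\hat a_n:=\sum_{i\ge0}\lambda_1^{|n-i|}a_i$. The triangle inequality for the exponents gives $\sum_i\lambda_1^{|n-i|}\lambda_0^{|i-j|}\le C\lambda_1^{|n-j|}$. Therefore \eqref{eq:Vup} and \eqref{eq:green} yield a constant $C_1>1$ with
\begin{equation}\label{eq:s1}
\hat V_n\le C_1\big(1+\lambda_1^nZ_0+\hat E_n\big).
\end{equation}
From \eqref{eq:desc} and \eqref{eq:Vup},
\begin{equation}\label{eq:s2}
\hat V_{n+1}=\lambda_1^{n+1}V_0+\sum_{i\ge0}\lambda_1^{|n-i|}V_{i+1}\le\hat V_n-\hat E_n+C(1+\lambda_1^nZ_0).
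\end{equation}
Combining \eqref{eq:s1} and \eqref{eq:s2}, we get
\[
\hat V_{n+1}\le(1-1/C_1)\hat V_n+C(1+\lambda_1^nZ_0).
\]
Also $\hat V_0\le C(1+Z_0)$, because $V_i\le V_0+i\Gamma$. Fix $\lambda<1$ larger than both $\lambda_1$ and $1-1/C_1$. Then $\hat V_n\le C(1+\lambda^nZ_0)$. Since $\hat V_{n+1}\ge0$, inequality \eqref{eq:s2} gives a bound of the same form for $\hat E_n$. Such a bound then holds for $m_n$, and by \eqref{eq:green} for $Z_n$. Finally, \eqref{eq:pa} extends it to $\|z(k)\|/h$ throughout period $n$.
\end{proof}

\begin{rem}
One deviation changes the number of input transitions by at most two. By (ii), the long-run number of transitions per period is therefore within $(2+o(1))H/\log M$ of the designed number. For a Schur cycle one has $H=0$, and the ingredients of \cite{xulazar} give $\Gamma=0$ and no residual error.
\end{rem}

\subsection{Optimality of the guarantees}

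The next theorem concerns input sequences, so it applies however they are generated.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{as:hyp} hold. There is $\delta>0$ such that, for every sufficiently large $M$ and every $x(0)$ outside a null set, each infinite admissible input sequence has the following properties.
\begin{enumerate}
\item[\textit{(i)}] It has infinitely many deviations. If $\inf\{\|e(t,u)\|:u\ne\ou_c(t)\}>0$, then also $\limsup_{k\to\infty}\|z(k)\|\ge c/M$.
\item[\textit{(ii)}] Suppose that $A_c(u)$ is independent of $u$, or that $d=n_x$, or that $m_n\le\delta M$ for all large $n$. Then
\[
\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}m_i\ \ge\ \varphi:=\frac{H}{\log M+2\log\log M}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
There are countably many finite input sequences, and each acts on the state as an invertible affine map. Thus the initial states that can be steered into a given null set form a null set. We use this in both parts.

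\textit{(i)} A bounded trajectory with finitely many deviations has $\zu(nP)=0$ for some $n$. This is possible only for a null set of initial states. At a deviation $k$ with $\|z(k)\|\le h$, equation \eqref{eq:err} gives
\[
z(k+1)-z(k)=h\,e(kh \bmod T,u(k))+O(h^2).
\]
Under the extra hypothesis and for large $M$, every deviation thus has $\max\{\|z(k)\|,\|z(k+1)\|\}\ge ch$.

\textit{(ii)} Fix an input over $n$ periods. In the third case, suppose for now that $m_i\le\delta M$ in every period. We claim that, for fixed $\zs(0)$, the affine map $\zu(0)\mapsto\zu(nP)$ has a determinant of modulus at least
\begin{equation}\label{eq:det}
\exp\Big(nH-Ch\sum_{i<n}m_i\Big).
\end{equation}
If $A_c$ is constant, its linear part is $\Lambda^n$. If $d=n_x$, the claim follows from \eqref{eq:pd}.

In the third case, the state matrix of period $i$ is $\cA+\Delta_i$ with $\|\Delta_i\|\le Cm_ih\le C\delta T_s$. Let $K$ be a matrix with $\|K\|\le1$. Then $\cA+\Delta_i$ maps $(a,Ka)$ to $(\Lambda_ia,K'a)$, where
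\[
\|\Lambda_i-\Lambda\|\le2\|\Delta_i\|,\qquad \|K'\|\le\lambda_0+2\|\Delta_i\|.
\]
For small $\delta$, we have $\|\Lambda_i^{-1}\|\le1$, $\|K'\|\le1$ and $|\det\Lambda_i|\ge e^{H-Cm_ih}$. The image of the graph of $K$ is the graph of $K'\Lambda_i^{-1}$, whose norm is again at most one. Induction from $K=0$ proves the claim.

Let $\mathcal D_n$ be the set of initial states from which some input of the above kind, with at most $\varphi n$ deviations, is admissible. Since $\X$ is bounded, \eqref{eq:det} and Fubini's theorem show that each input contributes a volume of at most $C\exp(-nH+C\varphi n)$. The number of inputs is at most
\[
\sum_{m\le\varphi n}\binom{nP}{m}N_s^m\le\Big(\frac{3PN_s}{\varphi}\Big)^{\varphi n}\le\exp\big(\varphi n(\log M+\log\log M+C)\big).
\]
By the definition of $\varphi$,
\[
\operatorname{vol}(\mathcal D_n)\le C\exp\big(-\varphi n(\log\log M-C)\big).
\]
For large $M$ this is summable in $n$. By the Borel--Cantelli lemma, almost every state lies in only finitely many $\mathcal D_n$, which gives the bound. If $m_i\le\delta M$ holds only from some period on, apply the result from that period and use the opening observation.
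\end{proof}

By Theorem~\ref{thm:main}(iii), the closed loop eventually satisfies $m_n\le\delta M$ when $M$ is large. Both theorems therefore apply to it. Under Assumptions~\ref{as:hyp} and~\ref{as:ctrl}, and for almost every $x(0)\in\X_f(N)$, its upper and lower long-run numbers of deviations per period both equal
\[
\frac{H}{\log M}\Big(1+O\Big(\frac{\log\log M}{\log M}\Big)\Big).
\]
Its long-run cost per period is $r$ times an expression of the same form. No input covered by Theorem~\ref{thm:lower}(ii) improves either leading term.

\section{Computation of the terminal ingredients}\label{sec:term}

This section proves Proposition~\ref{prop:term}. Assumptions~\ref{as:hyp} and~\ref{as:ctrl} are in force and $M$ is large. We first steer the unstable coordinates with second-order accuracy. We then construct a small set that can be held with rare deviations, and assemble the terminal ingredients from these two steps.

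\subsection{Steering the unstable coordinates}

\begin{lem}\label{lem:steer}
There are integers $L,n_r$ and a number $\sigma_0>0$, independent of $M$, with the following property. Let $w\in\R^d$ and $\sigma:=\|z(0)\|+\|w\|+h\le\sigma_0$. Then some input over $L$ periods, with at most $C\sigma/h$ deviations in at most $n_r$ runs, achieves
\[
\|\zu(LP)-w\|\le C\sigma^2,\qquad \|z(k)\|\le C\sigma\quad\text{for }k\in\I_{[0,LP]}.
\]
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of real row vectors $\xi$ with $\xi\Lambda^ig(t,u)\ge0$ for all $i\in\I_+$, all regular $t$ and all $u$. It is a closed convex cone, and $\mathcal C\Lambda\subseteq\mathcal C$. If $\pm\xi\in\mathcal C$, differentiation at $(t_*,u_*)$ gives $\xi\Lambda^iv=0$ for all $i$, so $\xi=0$. Thus $\mathcal C$ is pointed. If $\mathcal C\ne\{0\}$, Brouwer's theorem on a compact base of $\mathcal C$ gives a left eigenvector of $\Lambda$ in $\mathcal C$ with a positive eigenvalue. This contradicts Assumption~\ref{as:ctrl}(b), so $\mathcal C=\{0\}$.

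By compactness of the unit sphere, there are finitely many nonzero vectors $a_1,\dots,a_{n_a}$ of the form $\Lambda^ig(t,u)$, with $t$ regular, whose convex hull contains $0$ in its interior. Every $y\in\R^d$ can then be written as $\sum_j\theta_ja_j$ with $0\le\theta_j\le C\|y\|$. Choose $L\ge d$ larger than all the exponents $i$ that occur.

The map
\[
\Theta(s_0,\dots,s_{d-1}):=\sum_{i=0}^{d-1}\Lambda^ig(t_*+s_i,u_*)
\]
has the invertible Jacobian $[v,\Lambda v,\dots,\Lambda^{d-1}v]$ at $0$. Take a closed cube around $0$ on which all times $t_*+s_i$ are regular. Its image contains a ball $y_0+\cB_\varrho$. Fix an integer $n_0$ with $n_0\varrho\ge\sum_j\|a_j\|$.

Now let $y:=(w-\Lambda^L\zu(0))/h$, and write $y-n_0y_0=\sum_j\theta_ja_j$ as above. Then $y-\sum_j\lfloor\theta_j\rfloor a_j\in n_0(y_0+\cB_\varrho)$. Hence, for some $s$ in the cube,
\[
y=\sum_j\lfloor\theta_j\rfloor a_j+n_0\Theta(s).
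\]
This writes $y$ exactly as a sum of $m\le C(1+\|y\|)\le C\sigma/h$ vectors $\Lambda^ig(t,u)$. They form at most $n_r:=n_a+d$ groups of identical terms.

To a term $\Lambda^ig(t,u)$, assign the input $u$ and the nominal time $(L-1-i)T+t$. Take the groups in the order of their nominal times, and place each as a run on the first free samples at or after its nominal time. Every deviation is then within $(m+1)h\le C\sigma$ of its nominal time. The nominal times are bounded away from the multiples of $T_s$, so for small $\sigma_0$ no deviation leaves its design interval. The displacements therefore change $hy$ by at most $hm\cdot C\sigma\le C\sigma^2$. Applying \eqref{eq:pa} and \eqref{eq:pc} to each of the $L$ periods gives both estimates.
\end{proof}

\subsection{Computation of a holding set}

The next lemma is the source of the constant $H$. The columns of the matrix in it have very different sizes, and each column may be perturbed independently.

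\begin{lem}\label{lem:vand}
There are $\nu>0$ and an infinite set $\mathcal T\subseteq\I_+$ with bounded gaps such that the following holds for all large $\tau\in\mathcal T$. If $B:=\Lambda^{-\tau}$ and $\|v_j-v\|\le\tau^{-\nu}$ for $j\in\I_{[1,d]}$, then $J:=[Bv_1,B^2v_2,\dots,B^dv_d]$ is invertible and
\[
\|J^{-1}\|\le\tau^\nu e^{H\tau}.
\]
\end{lem}

\begin{proof}
Let $\mu_i$ be the distinct eigenvalues of $\Lambda$, with multiplicities $d_i$. Put $\zeta_i:=\mu_i^{-\tau}$ and $\beta_{in}:=\max\{|\zeta_i|,|\zeta_n|\}\le1$.

Consider the finitely many ratios $\omega=\mu_n/\mu_i$ with $n\ne i$ and $|\omega|=1$. Let $\mathcal T$ consist of the $\tau$ for which $|\omega^{\tau-1}-1|\le|\omega-1|/2$ for all these ratios. This set has bounded gaps, since rotations of a torus are almost periodic. For $\tau\in\mathcal T$ we have $|\omega^\tau-1|\ge|\omega-1|/2$. For eigenvalues of different moduli, $|\zeta_i/\zeta_n|$ tends to $0$ or $\infty$. Hence, for large $\tau\in\mathcal T$,
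\begin{equation}\label{eq:sep}
|\zeta_i-\zeta_n|\ge c\,\beta_{in},\qquad i\ne n .
\end{equation}
Write $X\lesssim Y$ if $X\le\tau^CY$ for all large $\tau\in\mathcal T$, with $C$ independent of $\nu$.

Let $\xi$ be a complex row vector, and split it as $\xi=\sum_i\xi_i$ along the generalized left eigenspaces of $\Lambda$. On the $i$th space, $\Lambda$ acts as $\mu_ie^{K_i}$ with $K_i^{d_i}=0$, so $B$ acts as $\zeta_ie^{-\tau K_i}$. With $\epsilon:=\max_j\|v_j-v\|$, it follows that
\begin{equation}\label{eq:seq}
|\xi B^jv|\lesssim\|\xi J\|+\epsilon\sum_k\|\xi_k\|\,|\zeta_k|^j,\qquad j\in\I_{[1,d]}.
\end{equation}

Fix $i$ and let $q(s):=\prod_{n\ne i}(s-\zeta_n)^{d_n}$. Then $\eta:=\xi q(B)=\xi_iq(B)$. By \eqref{eq:sep}, the factor $B-\zeta_nI$ acts on the $i$th space as $\zeta_i-\zeta_n$ times the sum of the identity and a nilpotent map of norm $\lesssim1$. Its inverse there has norm $\lesssim1/\beta_{in}$. Thus
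\begin{equation}\label{eq:eta1}
\|\xi_i\|\prod_{n\ne i}\beta_{in}^{d_n}\lesssim\|\eta\| .
\end{equation}

The function $\pi(t):=\eta e^{-tK_i}v$ is a polynomial of degree less than $d_i$. We have $\pi(-k)=\mu_i^{-k}\eta\Lambda^kv$ for $k\in\I_+$. By controllability, the linear map $\eta\mapsto\pi$ is injective on the $i$th space, so some coefficient of $\pi$ has modulus at least $c\|\eta\|$. The same holds for $s\mapsto\pi(\tau s)$, because $\tau\ge1$. Interpolation at $s=1,\dots,d_i$ gives an index $j\in\I_{[1,d_i]}$ with
\begin{equation}\label{eq:eta2}
|\eta B^jv|=|\zeta_i|^j\,|\pi(j\tau)|\ge c\,|\zeta_i|^j\|\eta\| .
\end{equation}

Write $q(s)=\sum_mq_ms^m$. Then $\eta B^jv=\sum_mq_m\,\xi B^{j+m}v$, with $1\le j+m\le d$. For $s\ge0$ we have $\sum_m|q_m|s^m\le\prod_{n\ne i}(s+|\zeta_n|)^{d_n}$. Using this at $s=1$ and at $s=|\zeta_k|$, we obtain from \eqref{eq:seq}
\begin{equation}\label{eq:eta3}
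|\eta B^jv|\lesssim\|\xi J\|+\epsilon\sum_k\|\xi_k\|\,|\zeta_k|^j\prod_{n\ne i}\beta_{kn}^{d_n}.
\end{equation}

Define $\alpha_k:=\|\xi_k\|\prod_n\beta_{kn}^{d_n}$. Multiply \eqref{eq:eta3} by $|\zeta_i|^{d_i-j}\le1$, and note that $|\zeta_i|^{d_i-j}|\zeta_k|^j\le\beta_{ki}^{d_i}$. Together with \eqref{eq:eta1} and \eqref{eq:eta2}, this gives
\[
\alpha_i\lesssim\|\xi J\|+\epsilon\sum_k\alpha_k .
\]
Sum over $i$. If $\epsilon\le\tau^{-\nu}$ with $\nu$ large enough, the last term is absorbed on the left, and $\sum_k\alpha_k\lesssim\|\xi J\|$. Since $\beta_{kn}\ge|\zeta_n|$, we have
\[
\alpha_k\ge\|\xi_k\|\prod_n|\zeta_n|^{d_n}=\|\xi_k\|e^{-H\tau}.
\]
Hence $\|\xi\|\lesssim e^{H\tau}\|\xi J\|$ for all $\xi$. Increasing $\nu$ completes the proof.
\end{proof}

From now on, $\tau$ is the largest element of $\mathcal T$ with
\begin{equation}\label{eq:tau}
h\,\tau^{2\nu+2}e^{H\tau}\le1 .
\end{equation}
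Because $\mathcal T$ has bounded gaps,
\begin{equation}\label{eq:tausize}
\log M-C\log\log M\le H\tau\le\log M+C .
\end{equation}
Let $g_*:=g(t_*,u_*)$, $G(s):=g(t_*+s,u_*)-g_*$ and $\varepsilon:=\tau^{-\nu-1}$. Define
\[
y_*:=-(I-B)^{-1}Bg_*,\qquad \Psi(s):=y_*-\sum_{j=1}^dB^jG(s_j),
\]
\[
\cS:=\{s\in\R^d:\ |s_j|\le(d+1-j)\varepsilon,\ j\in\I_{[1,d]}\}.
\]
The entry $s_j$ is the planned offset from $t_*$ of the $j$th future deviation. Since $\Lambda^\tau y_*+g_*=y_*$ and $G(0)=0$, executing the first deviation shifts the plan:
\begin{equation}\label{eq:shift}
\Lambda^\tau\Psi(s)+g(t_*+s_1,u_*)=\Psi(s_2,\dots,s_d,0).
\end{equation}
For a constant $C_{\mathrm s}$, the \emph{holding set} is
\[
\cY:=\{z:\ \zu\in h\Psi(\cS),\ \|\zs\|\le C_{\mathrm s}h\}.
\]

\begin{lem}\label{lem:hold}
The constant $C_{\mathrm s}$ can be chosen so that the following holds for all large $M$.
\begin{enumerate}
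\item[\textit{(i)}] If $z(0)\in\cY$, then some input over $\tau$ periods, with a single deviation of price $r$, gives $z(\tau P)\in\cY$.
\item[\textit{(ii)}] If $\|z(0)\|\le2h$, then some input over $L$ periods, with at most $C$ deviations in at most $n_r$ runs, gives $z(LP)\in\cY$.
\end{enumerate}
In both cases $\|z(k)\|\le Ch$ throughout.
\end{lem}

\begin{proof}
We first show that small errors can be absorbed by replanning:
\begin{equation}\label{eq:absorb}
|s_j|\le(d-j)\varepsilon\ \text{ for all }j,\quad\|w\|\le\tau h\quad\Longrightarrow\quad\Psi(s)+w\in\Psi(\cS).
\end{equation}
On the open cube $\max_j|s_j|<(d+1)\varepsilon$, we have $\|G'(s_j)-v\|\le C\varepsilon\le\tau^{-\nu}$. There, Lemma~\ref{lem:vand} and \eqref{eq:tau} give
\[
\|D\Psi(s)^{-1}\|\le\tau^\nu e^{H\tau}\le\frac{\varepsilon}{\tau h}.
\]
Solve $ds/d\theta=D\Psi(s)^{-1}w$ from the given point. The solution has speed at most $\varepsilon$, so it exists and stays in $\cS$ for $\theta\in[0,1]$. Along it, $\Psi(s(\theta))=\Psi(s(0))+\theta w$. This proves \eqref{eq:absorb}.

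\textit{(i)} Let $\zu(0)=h\Psi(s)$ with $s\in\cS$. Apply $\ou$, except in the last of the $\tau$ periods, where $u_*$ is applied on the sampling interval that contains the time $t_*+s_1$ of that period. For large $M$, this sampling interval lies in the design interval of $t_*$, so the deviation has price $r$.

For $0\le n\le\tau$, the matrices $\Lambda^nB^j$ with $j\ge1$ have norm at most one. Also $\|(I-B)^{-1}\|\le1/(1-\lambda_0)$. Thus $\|\Lambda^n\Psi(s)\|\le C$, and for $n\le\tau-1$,
\[
\|\zu(nP)\|\le Ch,\qquad\|\zs(nP)\|\le\lambda_0^nC_{\mathrm s}h .
\]
For large $M$ we have $\lambda_0^{\tau-1}C_{\mathrm s}\le1$. Then \eqref{eq:pa} gives $\|z(\tau P)\|\le C'h$ with $C'$ independent of $C_{\mathrm s}$. We take $C_{\mathrm s}\ge C'$. By \eqref{eq:pc} and \eqref{eq:shift},
\[
\zu(\tau P)/h=\Psi(s_2,\dots,s_d,0)+O(h).
\]
The $j$th entry of the shifted plan has modulus at most $(d-j)\varepsilon$. The remainder has norm at most $\tau h$ for large $M$, because $\tau\to\infty$. So \eqref{eq:absorb} gives $z(\tau P)\in\cY$. The bound within each period follows from \eqref{eq:pa}.

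\textit{(ii)} For large $M$ we have $\|y_*\|\le1$. Apply Lemma~\ref{lem:steer} with target $hy_*$, so that $\sigma\le4h$. It gives $\zu(LP)/h=\Psi(0)+O(h)$ and $\|z(k)\|\le C''h$, with $C''$ independent of $C_{\mathrm s}$. Take also $C_{\mathrm s}\ge C''$, and use \eqref{eq:absorb} with $s=0$.
\end{proof}

\subsection{Computation of the terminal sets and costs}

The input of Lemma~\ref{lem:hold}(i) has total cost at most $r+C\tau Ph^2=r+C_2\tau h$, for a constant $C_2$. Put
\begin{equation}\label{eq:W}
\Gamma:=\frac r\tau+C_2h,\qquad
W(z):=\begin{cases}0,&z\in\cY,\\ C_3(1+\|z\|/h),&z\notin\cY.\end{cases}
\end{equation}

\begin{lem}\label{lem:step}
There are $\rho,C_3>0$ such that the following holds for all large $M$. From every $z(0)\in\cB_\rho$ there is an admissible input over $n\in\I_{[1,\tau]}$ periods, with at most $n_r$ runs, such that $z(nP)\in\cB_\rho$ and
\begin{equation}\label{eq:step}
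\sum_{i<n}E_i+W(z(nP))\le W(z(0))+n\Gamma .
\end{equation}
\end{lem}

\begin{proof}
If $z(0)\in\cY$, use Lemma~\ref{lem:hold}(i), with $n=\tau$. If $z(0)\notin\cY$ and $\|z(0)\|\le2h$, use Lemma~\ref{lem:hold}(ii). Its cost is at most $C$ and it ends in $\cY$, so \eqref{eq:step} holds for large $C_3$.

In the remaining case, $z(0)\notin\cY$ and $2h<\|z(0)\|\le\rho$. Apply Lemma~\ref{lem:steer} with target $0$, so that $\sigma\le\frac32\|z(0)\|$. Then apply $\ou$ for $L'$ periods. With $n=L+L'$,
\[
\|\zs(nP)\|\le C\lambda_0^{L'}\|z(0)\|,\qquad\|\zu(nP)\|\le C\|\Lambda\|^{L'}\|z(0)\|^2,
\]
where $C$ does not depend on $L'$. Choose first $L'$ and then $\rho\le\frac23\sigma_0$ so that both bounds are at most $\|z(0)\|/4$. The total cost is at most
\[
C\|z(0)\|/h+CP\|z(0)\|^2\le C\|z(0)\|/h,
\]
while $W$ drops by at least $C_3\|z(0)\|/(2h)$. So \eqref{eq:step} holds for large $C_3$.

In all three cases the errors are at most $C(\rho+h)$. The cycle has positive distance from the complement of $\X$, so the inputs are admissible for small $\rho$ and large $M$. For large $M$ we also have $\cY\subseteq\cB_\rho$ and $L+L'\le\tau$.
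\end{proof}

Given an error $z$ at time $k$, let $\mathcal P_k(z)$ be the set of admissible input sequences $U$ with the following properties:
\begin{itemize}
\item the length $|U|$ lies in $\I_{[1,\tau P]}$, and $k+|U|$ is a multiple of $P$;
\item the deviations can be split into at most $n_r$ runs;
\item the final error $z_U$ lies in $\cB_\rho$;
\item the sum $E(U)$ of the stage costs is at most $C_3(1+\rho/h)+\tau\Gamma$.
\end{itemize}
Define
\begin{subequations}\label{eq:def}
\begin{align}
\cX_k&:=\{\ox(k)+z:\ \mathcal P_k(z)\ne\emptyset\},\\
F_k(z)&:=\tau\Gamma+\min_{U\in\mathcal P_k(z)}\big\{E(U)-|U|\,\Gamma/P+W(z_U)\big\},
\end{align}
\end{subequations}
and let $\kappa_k(x)$ be the first input of a minimizer. The sets and costs are $P$-periodic in $k$.

\begin{proof}[Proof of Proposition~\ref{prop:term}]
The bound \eqref{eq:Gamma} follows from \eqref{eq:tausize} and \eqref{eq:W}, after increasing $C$ to absorb $C_2h$. Admissibility gives $\cX_k\subseteq\X$. Since $|U|\le\tau P$, we have $F_k\ge0$. The cap on $E(U)$, the inclusion $z_U\in\cB_\rho$ and the bound $\tau\Gamma\le C$ give $F_k\le C/h$.

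For $z\in\cB_\rho$, the input of Lemma~\ref{lem:step} meets the cap by \eqref{eq:step}, so it belongs to $\mathcal P_0(z)$. Hence
\begin{equation}\label{eq:F0}
F_0(z)\le\tau\Gamma+W(z),\qquad z\in\cB_\rho,
\end{equation}
which proves \eqref{eq:T3}.

It remains to prove invariance and \eqref{eq:T2}. Let $U$ be the chosen minimizer at $x\in\cX_k$. If $|U|\ge2$, deleting its first input gives an element of $\mathcal P_{k+1}(z^+)$, and both properties follow. If $|U|=1$, then $k+1$ is a multiple of $P$ and $z^+\in\cB_\rho$. Thus $x^+\in\cX_{k+1}$, and by \eqref{eq:F0},
\[
F_k(z)-l\big(z,\kappa_k(x)-\ou(k)\big)+\Gamma/P=\tau\Gamma+W(z^+)\ge F_{k+1}(z^+).\qedhere
\]
\end{proof}

\begin{rem}
A run is specified by its first sample, its last sample and its input value. The minimum in \eqref{eq:def} is therefore over at most $\tau(1+N_s\tau^2P^2)^{n_r}$ sequences. For a fixed plant this is polynomial in $M$, although the degree may be large. Theorem~\ref{thm:main} allows $N=1$.
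\end{rem}

\section{Illustrative Examples}\label{sec:ex}

In each example, $\X$ is any compact set that contains the cycle in its interior.

\medskip\noindent\textbf{Example 1.}
Let $\dot x_i=a_ix_i+u$ for $i\in\I_{[1,d]}$, with distinct $a_i>0$, $\U=\{-1,1\}$ and the pattern $\{1,-1\}$. Then $\Lambda=\operatorname{diag}(e^{a_iT})$. For a deviation, $g_i(t,u)=\mp2e^{a_i(T-t)}$, with opposite signs on the two design intervals. The multipliers are distinct and all entries of $v$ are nonzero, so Assumptions~\ref{as:hyp} and~\ref{as:ctrl} hold. No cycle of this plant is Schur. For almost every feasible initial state, FCS-MPC uses
\[
(1+o(1))\,\frac{T(a_1+\dots+a_d)}{\log M}
\]
deviations per period, and no admissible input improves the leading term.

\medskip\noindent\textbf{Example 2.}
Take the buck-boost converter of \cite[Example~2]{xulazar}. It has two switches $s_1,s_2$, source voltage $V_s=30$~V, inductance $L_o=100~\mu$H, capacitance $C_o=22~\mu$F and resistance $R_L=0.2~\Omega$. Further, $T_s=2.5~\mu$s and $R=0.01I$. The pattern has $p=6$, with $s_2=1$ on three design intervals.

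Replace the $2$~A load by a constant power load linearized at $18.2$~V and $2$~A. Its incremental conductance is $-G_o$, with $G_o=2/18.2$~S. In the coordinates $(\sqrt{C_o}\,v_C,\sqrt{L_o}\,i_L)$,
\[
A_c(u)=\begin{pmatrix}a_1&s_2\omega\\-s_2\omega&-a_2\end{pmatrix},\qquad
a_1=\frac{G_o}{C_o},\quad a_2=\frac{R_L}{L_o},\quad\omega=\frac1{\sqrt{L_oC_o}} .
\]
Along $\dot z=A_c(\ou_c(t))z$, the polar angle obeys $\dot\theta=-s_2\omega-(a_1+a_2)\sin\theta\cos\theta$. Here $3T_s\omega\approx0.160$ and $(a_1+a_2)T/2\approx0.052$. Over one period, every direction therefore turns by an angle in $(-0.22,-0.10)$, so $\cA$ has no real eigenvector. The multipliers form a complex pair, and $\log\det\cA=(a_1-a_2)T\approx0.045$. Both multipliers are thus unstable, and $H\approx0.045$.

Assumption~\ref{as:ctrl}(b) is void. Toggling $s_1$ is a cheapest deviation, and it changes $f$ by a nonzero constant multiple of $(0,1)^\top$. Since $a_2\ne0$, formula \eqref{eq:v} gives $v\ne0$. As $\Lambda$ has no real eigenvector, $(\Lambda,v)$ is controllable. Theorem~9 of \cite{xulazar} does not apply to this cycle, whereas Theorems~\ref{thm:main} and~\ref{thm:lower} do, with $d=n_x$. As $M\to\infty$, one deviation in about $22\log M$ periods suffices, and for almost every initial state it is necessary.

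\medskip\noindent\textbf{Example 3.}
The hypothesis of Theorem~\ref{thm:lower}(ii) cannot simply be dropped. Let $T_s=p=1$ and $A_0=\operatorname{diag}(1,-2)$. Take four modes, with equally priced deviations:
\[
\dot x=A_0x,\qquad \dot x=A_0x\pm\begin{pmatrix}1\\0\end{pmatrix},\qquad
\dot x=\frac\pi2\begin{pmatrix}0&-1\\1&0\end{pmatrix}x .
\]
The cycle is $\ox_c=0$ in the first mode. The two affine modes give $g=\pm e^{1-t}$, so both assumptions hold, with $H=1$.

In round $n=1,2,\dots$, apply the first mode for $n$ periods and the rotation for one period, and then do both once more. The round multiplies the state by $-e^{-n}$, and during it the norm grows by at most $e^n$. Since $n-n(n-1)/2\le1$, we have $\|x(k)\|\le3\|x(0)\|$ for all $k$. The input is therefore admissible from a whole ball. Round $n$ has $2M$ deviations in $2n+2$ periods, so the long-run number of deviations per period is zero.

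\section{Conclusions}\label{sec:con}

We extended limit cycle FCS-MPC from Schur cycles to unstable hyperbolic cycles that lie in the interior of the constraints and satisfy Assumption~\ref{as:ctrl}, at a sufficiently large oversampling factor $M$. The controller is recursively feasible, and its error decays exponentially to $O(1/M)$. On average it leaves the designed pattern in at most $(1+o(1))H/\log M$ samples per period. For almost every initial state, this leading term is optimal among the inputs covered by Theorem~\ref{thm:lower}(ii).

The analysis assumes an exact model and exact state measurements, and it gives no numerical value for $M_0$. Multipliers on the unit circle are not covered, nor are plants whose unstable modes cannot all be controlled through the timing of one type of deviation. These cases, and the effect of noise on the optimal rate, remain to be studied.

\end{document}
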